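# Singularity-Free Safe Control of a Bicopter on the Entire Viability Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies waypoint stabilization of a bicopter under position and velocity constraints. The backstepping law of Portella Delgado and Goel for this problem is singular at zero thrust, and from some safe initial states it cannot remain both safe and nonsingular. Three stronger results are proved. First, for box constraints without a tilt limit or a thrust ceiling, a closed-form smooth law is safe and convergent from every safe state and every attitude, and it keeps a positive thrust positive. Second, for bounded open convex position and velocity sets, and open ranges of tilt and positive thrust that contain hover, there exists a smooth static feedback whose region of attraction is the entire viability kernel, that is, every state that some input can keep safe. This result also covers a spatial multicopter in Euler angles. Third, for a bicopter with unknown inertia, unknown mass below a known bound, and thrust between zero and a ceiling, an adaptive law attains, up to its boundary, the largest set that is viable for all admissible masses. As in the original formulation, angles are real variables and the moment is unconstrained. With box constraints, a moment bound, and a positive thrust floor, no locally Lipschitz feedback is safe on the entire kernel.

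**Keywords:** state constraints, viability kernel, stability, adaptive control, multicopter.

## I. Introduction

Multicopters used for inspection and indoor transport fly close to floors, walls, and ceilings, often under speed limits. Their controllers must respect these bounds and still bring the vehicle to its waypoint. The best possible guarantee covers the *viability kernel*, which is the set of states from which at least one input satisfies the constraints forever [2].

Existing designs stop short of this guarantee. Model predictive control can attract any compact subset of the interior of the kernel for linear systems [3], and viability kernels have been used in predictive control of fully actuated multirotors [4]. Barrier Lyapunov functions [5] and control barrier functions for multicopters [6]–[8] certify a level set, which in general omits viable states. Zero thrust is a further obstacle. The recent safe controllers in [9] require the actual or commanded thrust to be nonzero, and their guarantees hold on the interval of existence of the solution. Without position and velocity constraints, [10] obtains global tracking under thrust and torque limits by never commanding free fall, and [11] obtains practical tracking through free fall. For general state-constrained systems, [12] constructs discontinuous feedback under a convexity assumption on the velocity sets.

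The closest work is that of Portella Delgado and Goel [1]. Their Theorem 1 asserts that an explicit backstepping law brings a bicopter to hover from every initial position and velocity in a symmetric box, without leaving the box. The law is undefined at zero thrust, which the authors note but do not rule out. Asymmetric bounds and parameter adaptation are left open there.

This paper strengthens that theorem in three steps.

1. Theorem 1 gives a closed-form law without a singularity. It works from every initial state considered in [1], allows asymmetric boxes, and converges exponentially. One gain must exceed a threshold that does not depend on the initial state.
2. Theorem 2 allows bounded convex position and velocity sets together with tilt and thrust limits, in the plane or in space. It shows that one smooth static feedback stabilizes the whole viability kernel, with any prescribed exponential rate. No controller of any kind is safe on a larger set. This is an existence result, and the feedback is not given in closed form.
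3. Theorem 3 treats a bicopter with unknown mass and inertia and no thrust floor other than zero. Under a thrust ceiling, the resulting domain is maximal up to its boundary.

All three results leave the moment unconstrained, as does [1]. The Appendix shows that Theorem 2 fails when a moment bound is added to a positive thrust floor.

The proofs use several known ideas. The inverse hyperbolic tangent transformation and the log-cosh term come from [1], and the backstepping and adaptation steps follow [13]. Convex value functions were used to stabilize saturated linear systems in [14], and the gluing of local controls is due to Artstein [15]. Proposition IV.1 is related to the discrete-time results of [16]. Proposition IV.3 adapts Gromov's convex integration [17], using the near-identity correction of averaging theory [18, Ch. 10].

Section II states the model and the objective. Section III develops the closed-form law, Section IV treats tilt and thrust limits, and Section V treats unknown parameters. Section VI evaluates the results on the data of [1], and Section VII concludes the paper.

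## II. Bicopter Dynamics

Place the waypoint at the origin. The bicopter satisfies

$$
m\ddot p=F\,b(\theta)-mg\hat\jmath,\qquad J\ddot\theta=M, \tag{1}
$$

where $p\in\mathbb R^2$ is the position, $\theta\in\mathbb R$ is the roll angle, $F$ is the total thrust, $M$ is the moment, $b(\theta)\triangleq(-\sin\theta,\cos\theta)$, and $\hat\jmath\triangleq(0,1)$. With $q\triangleq(\theta,F)$ and $u\triangleq(M/J,\ddot F)$, the dynamically extended model of [1] is

$$
\dot p=v,\qquad \dot v=G(q),\qquad \ddot q=u, \tag{2}
$$

where $G(q)\triangleq(F/m)b(\theta)-g\hat\jmath$. Write $x\triangleq(p,v)$. The constraints are $x\in\mathcal S$ and $q\in\mathcal Q$.

It is useful to consider (2) with $p\in\mathbb R^d$, $q\in\mathbb R^\ell$, and a general map $G$.

**Assumption 1.** The safe set is $\mathcal S=\mathcal P\times\mathcal V$, where $\mathcal P,\mathcal V\subset\mathbb R^d$ are bounded, open, convex, and contain $0$. The set $\mathcal Q$ is a product of open intervals, $G$ is smooth on $\mathcal Q$, and $\mathcal A\triangleq\operatorname{conv}G(\mathcal Q)$ is open. There exists $q_{\rm e}\in\mathcal Q$ such that $G(q_{\rm e})=0$ and $DG(q_{\rm e})$ has rank $d$.

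For the bicopter, the conditions on $G$ hold with $q_{\rm e}=(0,mg)$ if $\mathcal Q=\mathbb R^2$, which is the setting of [1]. They also hold if

$$
\mathcal Q=(\theta^-,\theta^+)\times(F^-,F^+),\qquad \theta^-<0<\theta^+,\qquad 0\le F^-<mg<F^+, \tag{3}
$$

since $G$ is then a local diffeomorphism. Infinite endpoints are allowed.

A spatial multicopter is covered as well. Let $q$ consist of the three Euler angles and $F$, with ranges that contain hover, keep the pitch in $(-\pi/2,\pi/2)$, and keep $F>0$. The moment then determines the angle accelerations through an invertible affine map, and $G$ is a submersion.

The viability kernel $\mathcal K$ is the set of states $(x,q,\dot q)$ from which some locally bounded measurable input satisfies the constraints for all $t\ge0$. A feedback *safely stabilizes* an open set $\mathcal D\subset\mathcal S\times\mathcal Q\times\mathbb R^\ell$ if

- it is a $C^\infty$ function of the state on $\mathcal D$,
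- every solution starting in $\mathcal D$ exists and remains in $\mathcal D$ for all $t\geq 0$, and
- every such solution tends to $(0,q_{\rm e},0)$, and this equilibrium is exponentially stable.

These properties imply that $u(t)\to0$ and $\mathcal D\subset\mathcal K$. The objective is to achieve $\mathcal D=\mathcal K$.

Throughout, a *Lyapunov function on* an open set is a smooth function with compact sublevel sets in that set, which vanishes at the equilibrium, and which is positive with a negative derivative elsewhere. Such a function implies completeness, forward invariance of the set, stability, and convergence. For an acceleration feedback $a(x)$, write $\mathcal L_aW\triangleq\nabla_pW^{\rm T}v+\nabla_vW^{\rm T}a$.

**Remark 1.** The singularity in [1] cannot be ignored. For a waypoint at the center of the box, the law of [1] gives $M=0$ on the set $p_1=v_1=\theta=\dot\theta=0$, so this set is invariant. On it, $\dot v_2>-g$ while $F>0$. Start there with $F>0$ and $v_2>0$, at a distance less than $v_2^2/(2g)$ below the ceiling. The solution cannot then be both safe and nonsingular for all time.

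## III. Closed-Form Safe Control

In this section, $\mathcal S$ is the box $p_i^-<p_i<p_i^+$, $v_i^-<v_i<v_i^+$, $i=1,2$, which contains the origin. Each axis is first stabilized separately. The resulting thrust command can vanish, but its vertical component always crosses zero at a definite rate. A short horizontal pulse during the crossing therefore keeps the command away from zero, and its effect can be absorbed in the Lyapunov function. Two backstepping steps complete the design.

### A. State Transformation

The axis index is omitted when a formula applies to both axes. Let $L\triangleq p^+-p^-$, $v_*\triangleq\min\{-v^-,v^+\}$, and $k>0$. Define

$$
z(p)\triangleq k\log\frac{1-p/p^-}{1-p/p^+},\qquad s\triangleq\frac{v+z(p)}{k}. \tag{4}
$$

For symmetric bounds, $z=2k\operatorname{atanh}(p/p^+)$. The map $(p,v)\mapsto(s,v)$ is a diffeomorphism onto $\mathbb R\times(v^-,v^+)$ that fixes the origin. The derivative $f\triangleq z'$ satisfies

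$$
f=\frac{kL}{(p-p^-)(p^+-p)}\ge\frac{4k}{L},\qquad |f'|\le\frac{f^2}{k}, \tag{5}
$$

where the last inequality follows from $|(1/f)'|\le1/k$. Finally, define $\rho(v)\triangleq(1-v/v^-)(1-v/v^+)$.

### B. Controller Synthesis

*1) Translational Stabilization.* Choose gains such that

$$
0<\gamma_i\le k_iv_{*i}/L_i,\qquad \gamma_2\le g/4,\qquad k_2^2\ge gL_2. \tag{6}
$$

Define the nominal acceleration $a=(a_1,a_2)$ and the function $W$ by

$$
a_i\triangleq-f_iv_i-\gamma_i\tanh s_i, \tag{7}
$$

$$
W\triangleq\sum_{i=1}^2\left(\int_0^{v_i}\frac{w\,dw}{\rho_i(w)}+\frac{\gamma_iL_i}{2}\log\cosh s_i\right). \tag{8}
$$

Note that $\dot v=a$ gives $\dot s_i=-(\gamma_i/k_i)\tanh s_i$.

*2) Zero-Thrust Avoidance.* The vertical thrust per unit mass required by (7) is $y\triangleq g+a_2$. Its derivative along $\dot v_2=a_2$ is

$$
h\triangleq-f_2'v_2^2-f_2a_2+\frac{\gamma_2^2}{k_2}\tanh s_2\operatorname{sech}^2s_2. \tag{9}
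$$

Let $\beta(t)\triangleq t\exp\big(t^2/(t^2-1)\big)$ for $|t|<1$, and let $\beta(t)\triangleq0$ otherwise. This function is smooth, and $\beta'(0)=1$. For $\lambda>0$, define

$$
\mu\triangleq\big(a_1+Bh\,\beta'(y/\delta),\ y\big),\qquad
B\triangleq\frac{2k_2}{g^2}\sqrt{g^2+a_1^2},\qquad
\delta\triangleq\frac g4e^{-\lambda W}. \tag{10}
$$

The attitude and thrust command is

$$
\kappa(x)\triangleq\big(\operatorname{atan2}(\mu_2,\mu_1)-\pi/2,\ m|\mu|\big), \tag{11}
$$

so that $G(\kappa)=\mu-g\hat\jmath$. The Lyapunov function used with this command is

$$
\widetilde W\triangleq W-H\delta\,\beta(y/\delta),\qquad H\triangleq B\,\partial W/\partial v_1. \tag{12}
$$

*3) $e_3$ Stabilization.* The last two steps are reused later, so they are stated for a smooth system

$$
\dot x=\mathcal F(x,q),\qquad \ddot q=u,
$$

where $x$ lies in an open set $\Omega$ and $q$ lies in a product $\mathcal Q$ of open intervals. Suppose that $\kappa\colon\Omega\to\mathcal Q$ is smooth and that $\widetilde W$ is a Lyapunov function on $\Omega$ for $\dot x=\mathcal F(x,\kappa(x))$, with equilibrium $x=0$.

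Let $\varphi\colon\mathcal Q\to\mathbb R^\ell$ be a componentwise diffeomorphism. Define $\xi\triangleq\varphi(q)$, $\xi_{\rm d}\triangleq\varphi(\kappa(x))$, and $\widehat{\mathcal F}(x,\xi)\triangleq\mathcal F(x,q)$. For $\sigma>0$, let

$$
\begin{aligned}
e_3&\triangleq\xi-\xi_{\rm d},\qquad
\Gamma\triangleq\int_0^1\partial_\xi\widehat{\mathcal F}(x,\xi_{\rm d}+te_3)\,dt,\\
\nu&\triangleq D\xi_{\rm d}\,\widehat{\mathcal F}-2\widetilde W\,\Gamma^{\rm T}\nabla\widetilde W-\sigma e_3.
\end{aligned} \tag{13}
$$

*4) $e_4$ Stabilization.* Define $e_4\triangleq\dot\xi-\nu$. The derivative $\dot\nu=\partial_x\nu\,\widehat{\mathcal F}+\partial_\xi\nu\,\dot\xi$ is a function of the state. The control law is

$$
u_j=\frac{(\dot\nu-e_3-\sigma e_4)_j-\varphi_j''(q_j)\dot q_j^2}{\varphi_j'(q_j)},\qquad j=1,\dots,\ell. \tag{14}
$$

**Remark 2.** For $\mathcal Q=\mathbb R^2$, take $\xi=q$. For $\mathcal Q=\mathbb R\times(0,\infty)$, take $\xi=(\theta,\log F)$. In both cases the integrals in (8) and (13) are elementary, so (14) is a closed-form law. The matrix $DG$ is never inverted.

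### C. Stability Analysis

**Proposition III.1.** *The function $W$ is a Lyapunov function on $\mathcal S$ for $\dot v=a$. There exist $c,C>0$ such that*

$$
-\mathcal L_aW\ge c\sum_i\big(v_i^2+\tanh^2s_i\big),\qquad f_i+\rho_i^{-1}\le Ce^{CW}. \tag{15}
$$

*Proof.* The integral in (8) equals

$$
\frac{|v^-|v^+}{v^+-v^-}\Big[-v^+\log(1-v/v^+)-|v^-|\log(1-v/v^-)\Big].
$$

Each term in brackets is bounded below. Hence $W$ has compact sublevel sets, and $\log(1/\rho)\le C(1+W)$. Furthermore, $f=(4k/L)\cosh^2\big(z/(2k)+c_0\big)$ for a constant $c_0$, while $|z|\le k|s|+|v|$ and $|s|\le\log\cosh s+\log2$. This proves the second bound in (15).

The contribution of one axis to $\mathcal L_aW$ is

$$
-\frac{fv^2+\gamma v\tanh s}{\rho}-\frac{\gamma^2L}{2k}\tanh^2s.
$$

If $|v|\ge v_*/2$, then (5) and (6) give $|\gamma v\tanh s|\le fv^2/2$. If $|v|\le v_*/2$, then $\rho\ge1/2$, and Young's inequality gives

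$$
\frac{|\gamma v\tanh s|}{\rho}\le\frac{fv^2}{2\rho}+\frac{\gamma^2L}{4k}\tanh^2s.
$$

In both cases the contribution is at most $-fv^2/(2\rho)-(\gamma^2L/4k)\tanh^2s$. Since $\rho$ is bounded above, the first bound follows. ∎

**Proposition III.2.** *On $\Lambda\triangleq\{x\in\mathcal S\colon|y|\le g/4\}$, the inequality $h\ge g^2/(2k_2)$ holds. Consequently, $\kappa$ is a smooth map from $\mathcal S$ into $(-3\pi/2,\pi/2)\times(0,\infty)$, and $\kappa(0)=(0,mg)$.*

*Proof.* On $\Lambda$, $a_2\in[-5g/4,-3g/4]$, and thus $|f_2v_2|\le3g/2$. It follows from (5), (6), and (9) that

$$
h\ge\frac{3k_2g}{L_2}-\frac{9g^2}{4k_2}-\frac{g^2}{16k_2}\ge\frac{11g^2}{16k_2}.
$$

If $\mu_2=0$, then $\mu_1=a_1+Bh\ge a_1+\sqrt{g^2+a_1^2}>0$. Hence $\mu$ avoids the closed ray $\{\mu_2=0,\ \mu_1\le0\}$, and (11) is smooth off this ray. Finally, $\mu(0)=g\hat\jmath$. ∎

**Proposition III.3.** *There exists $\lambda_0$, depending only on $g$, the bounds, and the gains in (6), such that, for all $\lambda\ge\lambda_0$, $\widetilde W$ is a Lyapunov function on $\mathcal S$ for $\dot v=G(\kappa(x))$.*

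*Proof.* Outside $\Lambda$, $G(\kappa)=a$ and $\widetilde W=W$. The set $\Lambda$ omits a neighborhood of the origin. By Proposition III.1, there is therefore a constant $c_1>0$, independent of $\lambda$, such that $W\ge c_1$ and $-\mathcal L_aW\ge c_1$ on $\Lambda$.

Let a dot denote the derivative along $\dot v=G(\kappa(x))$, and put $r\triangleq y/\delta$. The pulse leaves the vertical dynamics unchanged, so $\dot y=h$. Moreover,

$$
\dot W=\mathcal L_aW+Hh\beta'(r),\qquad \dot\delta=-\lambda\delta\dot W,
$$

$$
\frac{d}{dt}\big[\delta\beta(r)\big]=h\beta'(r)+\dot\delta\big[\beta(r)-r\beta'(r)\big].
$$

The terms $Hh\beta'(r)$ cancel in the derivative of (12), which leaves

$$
\dot{\widetilde W}=\mathcal L_aW-\delta\Big(\beta(r)\dot H-\lambda H\dot W\big[\beta(r)-r\beta'(r)\big]\Big). \tag{16}
$$

The functions $\beta$, $\beta'$, and $r\beta'$ are bounded. By (5), the functions $a$, $h$, $B$, $\nabla B$, $\nabla W$, and $\nabla^2W$ are bounded by polynomials in $f_i$ and $\rho_i^{-1}$. Thus (15) gives $|H|+|\dot H|+|H\dot W|\le C_1e^{C_1W}$, with $C_1$ independent of $\lambda$. For $\lambda>C_1$, it follows that, on $\Lambda$,

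$$
|\widetilde W-W|+\big|\dot{\widetilde W}-\mathcal L_aW\big|\le C_2(1+\lambda)e^{-(\lambda-C_1)c_1},
$$

with $C_2$ independent of $\lambda$. The right side is at most $c_1/2$ for all large $\lambda$. Then $W/2\le\widetilde W\le3W/2$ and $\dot{\widetilde W}\le\frac12\mathcal L_aW$ throughout $\mathcal S$. ∎

**Proposition III.4.** *In the general setting of Steps 3 and 4, the function*

$$
V\triangleq\widetilde W^2+\tfrac12|e_3|^2+\tfrac12|e_4|^2
$$

*is a Lyapunov function on $\Omega\times\mathcal Q\times\mathbb R^\ell$ under the law (14). The eigenvalues of the closed-loop linearization are those of the linearization of $\dot x=\mathcal F(x,\kappa(x))$, together with $-\sigma\pm\sqrt{-1}$.*

*Proof.* The map $(x,q,\dot q)\mapsto(x,e_3,e_4)$ is a diffeomorphism onto $\Omega\times\mathbb R^{2\ell}$, so $V$ has compact sublevel sets. In these coordinates,

$$
\dot x=\mathcal F(x,\kappa)+\Gamma e_3,\qquad
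\dot e_3=-\sigma e_3+e_4-2\widetilde W\Gamma^{\rm T}\nabla\widetilde W,\qquad
\dot e_4=-e_3-\sigma e_4.
$$

Therefore

$$
\dot V=2\widetilde W\,\nabla\widetilde W^{\rm T}\mathcal F(x,\kappa)-\sigma|e_3|^2-\sigma|e_4|^2,
$$

which is negative away from the equilibrium. Since $\widetilde W\nabla\widetilde W=O(|x|^3)$, the linearization is block triangular with the stated eigenvalues. ∎

**Theorem 1.** *Consider the bicopter (2), where $\mathcal S$ is a bounded open box containing the origin, and $\mathcal Q$ is $\mathbb R^2$ or $\mathbb R\times(0,\infty)$. Assume (6), and let $\sigma>0$ and $\lambda\ge\lambda_0$. Then the law (14), formed with (11) and (12), safely stabilizes $\mathcal S\times\mathcal Q\times\mathbb R^2$. In particular,*

$$
(p,v,\theta,F,\dot\theta,\dot F,u)\to(0,0,0,mg,0,0,0)
$$

*exponentially from every initial state in this set. For the second choice of $\mathcal Q$, the thrust along each solution is bounded below by a positive constant.*

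*Proof.* Propositions III.2 and III.3 supply the hypotheses of Proposition III.4. Near the origin, $G(\kappa)=a$, and the linearization of $\dot v=a$ has eigenvalues $-f_i(0)$ and $-\gamma_i/k_i$. Hence the equilibrium is exponentially stable. Each solution remains in a compact sublevel set of $V$, which gives the last assertion. ∎

## IV. Safe Control with Tilt and Thrust Limits

This section uses only Assumption 1. The set $G(\mathcal Q)$ of attainable accelerations is generally nonconvex. For example, (3) gives an annular sector when $0<F^-<F^+<\infty$. The problem is first solved for a point mass that may use every acceleration in the convex hull $\mathcal A$. The resulting acceleration is then produced, on average, by a command that oscillates as a function of position. This is possible because a moving vehicle can use its position as a clock, while a vehicle at rest needs only small accelerations.

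### A. Convexified Dynamics

By the rank condition, $G$ has a smooth right inverse $G^\dagger$ on a ball $\mathcal A_0\triangleq\{|a|<r_0\}\subset\mathcal A$, with $G^\dagger(0)=q_{\rm e}$. Fix $\sigma>0$ and define

$$
R(x,a)\triangleq|a|^2+2\sigma^2|v|^2+\sigma^4|p|^2,\qquad
N(x)\triangleq2\sigma|v|^2+2\sigma^2p^{\rm T}v+2\sigma^3|p|^2.
$$

The form $N$ is positive definite. Along $\dot p=v$, $\dot v=a$,

$$
R+\dot N=|a-a_{\rm lin}(x)|^2,\qquad a_{\rm lin}(x)\triangleq-\sigma^2p-2\sigma v. \tag{17}
$$

Call a solution of $\dot p=v$, $\dot v=a(t)$ *admissible* if $a(t)\in\mathcal A$ and $x(t)\in\mathcal S$ for all $t\geq 0$, $x(t)\to0$, and $\int_0^\infty R\,dt<\infty$. Let $\Omega$ be the set of initial states of admissible solutions. It does not depend on $\sigma$.

**Proposition IV.1.** *The set $\Omega$ is open and convex and contains $0$. If a locally bounded measurable acceleration $a(t)\in\mathcal A$ keeps $x(t)\in\mathcal S$ for all $t\ge0$, then $x(0)\in\Omega$.*

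*Proof.* Convex combinations of admissible solutions are admissible. By (17), $a_{\rm lin}$ generates admissible solutions from a small open sublevel set of $N$. Every admissible solution enters this set in finite time. Since $\mathcal S$ is open, the same input works until that time for nearby initial states. Thus $\Omega$ is open.

For the last assertion, the given path $p(\tau)$ is traversed at decreasing speed. Let $\bar v\triangleq\sup_{\mathcal V}|v|$ and $\varepsilon(\tau)\triangleq\min\{r_0,\operatorname{dist}(a(\tau),\mathbb R^d\setminus\mathcal A)\}>0$. Solve

$$
E'=-\big[E\varepsilon(\tau)+(1-E)r_0\big]/\bar v,\qquad E(0)=1.
$$

While $E\ge0$, the function $E$ is strictly decreasing, and after any positive time $E'$ is bounded above by a negative constant. Hence $E$ reaches zero at a finite time $\tau_*$, and $\int_0^{\tau_*}E^{-1/2}d\tau<\infty$.

Introduce a new time by $dt=E^{-1/2}d\tau$. The new velocity is $\sqrt E\,v\in\mathcal V$, and the new acceleration is

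$$
Ea+\tfrac12E'v=E\Big(a-\frac{\varepsilon v}{2\bar v}\Big)+(1-E)\Big(-\frac{r_0v}{2\bar v}\Big)\in\mathcal A.
$$

The point mass thus starts from $x(0)$ and comes to rest in $\mathcal P$ in finite time. A sufficiently slow motion along the segment to the origin completes an admissible solution. ∎

### B. Controller Synthesis

Two classical results are used.

- A finite convex function $U$ on an open convex set is locally Lipschitz. Its directional derivative $U'(x;\zeta)$ is finite, sublinear in $\zeta$, and upper semicontinuous in $(x,\zeta)$, and it satisfies $U'(x;\zeta)\le U(x+\zeta)-U(x)$ [19, Secs. 10, 23, 24].
- If an equilibrium of a smooth vector field is asymptotically stable, then there is a Lyapunov function on its region of attraction, in the sense of Section II. This is Kurzweil's converse theorem [20]; see also [18, Thm. 4.17].

**Proposition IV.2.** *There exist a smooth map $a^0\colon\Omega\to\mathcal A$ and a Lyapunov function $W_0$ on $\Omega$ for $\dot v=a^0(x)$ such that $a^0=a_{\rm lin}$ near the origin and $a^0(x)\in\mathcal A_0$ whenever $v=0$.*

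*Proof.* Let $\psi$ be the Minkowski functional of the bounded set $\Omega$, and let $\Pi\triangleq\max\{0,(1-\psi)^{-1}-2\}$. This function is convex, vanishes near $0$, and has compact sublevel sets in $\Omega$. Define

$$
U(x)\triangleq\inf\Big(\sup_{t\ge0}\Pi(x(t))+\int_0^\infty R\,dt\Big), \tag{18}
$$

where the infimum is over admissible solutions starting at $x$.

An admissible solution remains in $\Omega$ and tends to $0$, so its closure is a compact subset of $\Omega$. Thus $U$ is finite. It is convex because the cost and the set of admissible solutions are convex. By (17), $U\ge\Pi+N$, and $U=N$ near $0$. In particular, $U$ is positive definite and has compact sublevel sets.

Next, it is shown that for each $x\ne0$ there exists $a_x\in\mathcal A$ such that

$$
U'\big(x;(v,a_x)\big)<0. \tag{19}
$$

For $t\in(0,1)$, choose an admissible solution whose cost is at most $U(x)+t^2$. Its tail is admissible, and therefore

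$$
U(x(t))-U(x)\le t^2-\int_0^tR\,d\tau.
$$

Since $\int|a|^2\le U(x)+1$, the Cauchy–Schwarz inequality gives $x(\tau)=x+O(\sqrt t)$ on $[0,t]$. Hence $(x(t)-x)/t=(v+O(\sqrt t),\bar a)$, where $\bar a\in\mathcal A$ is the mean acceleration on $[0,t]$. Sublinearity now gives

$$
U'\big(x;(v,\bar a)\big)\le\frac{U(x(t))-U(x)}{t}+O(\sqrt t)\le-R(x,0)+o(1).
$$

The right side is negative for small $t$, which proves (19). If $v=0$, then positive homogeneity allows $a_x$ to be scaled into $\mathcal A_0$.

By upper semicontinuity, the constant $a_x$ satisfies (19) on a neighborhood of $x$. If $v\ne0$, shrink this neighborhood so that it misses $\{v=0\}$. Use $a_{\rm lin}$ on a small ball about the origin on which $U=N$ and $a_{\rm lin}\in\mathcal A_0$. Cover the rest of $\Omega$ by the neighborhoods above, chosen to miss a smaller ball.

Combine these controls by a smooth partition of unity to obtain $a^0$. Convexity of $\mathcal A$ and $\mathcal A_0$ gives the stated inclusions, and sublinearity gives $U'(x;(v,a^0(x)))<0$ for $x\ne0$. This expression is the right derivative of $U$ along solutions. By upper semicontinuity, it is bounded away from zero on compact subsets of $\Omega\setminus\{0\}$. Hence the origin is asymptotically stable with region of attraction $\Omega$, and Kurzweil's theorem provides $W_0$. ∎

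**Proposition IV.3.** *There exist a smooth map $\kappa\colon\Omega\to\mathcal Q$ and a Lyapunov function $\widetilde W$ on $\Omega$ for $\dot v=G(\kappa(x))$ such that $\kappa=G^\dagger\circ a_{\rm lin}$ near the origin.*

*Proof.* The feedback $a^0$ is modified on one ball at a time.

*Step 1: Setup.* The open set $O_0\triangleq\{x\in\Omega\colon a^0(x)\in\mathcal A_0\}$ contains every point of $\Omega$ with $v=0$. On $O_0$, put $\kappa_0\triangleq G^\dagger\circ a^0$. Using a compact exhaustion of $\Omega$, choose closed balls $\mathcal B_j\subset\operatorname{int}\mathcal B_j'$, with $\mathcal B_j'\subset\Omega$, such that

- the family $\{\mathcal B_j'\}$ is locally finite in $\Omega$,
- the interiors of the $\mathcal B_j$ cover $\Omega\setminus O_0$, and
- on each $\mathcal B_j'$, some component of $v$ is nowhere zero.

Define $C_0\triangleq\Omega\setminus\bigcup_j\operatorname{int}\mathcal B_j\subset O_0$ and $C_j\triangleq C_{j-1}\cup\mathcal B_j$. These sets are closed in $\Omega$.

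The induction produces smooth maps $a^j\colon\Omega\to\mathcal A$, smooth functions $W_j$ on $\Omega$, and smooth $\mathcal Q$-valued maps $\kappa_j$ defined near $C_j$, with the following properties.

1. $\mathcal L_{a^j}W_j<0$ on $\Omega\setminus\{0\}$.
2. $a^j=G\circ\kappa_j$ near $C_j$, and $\kappa_j=\kappa_{j-1}$ near $C_{j-1}$.
3. $(a^j,W_j)=(a^{j-1},W_{j-1})$ outside $\mathcal B_j'$, and $|W_j-W_{j-1}|\le2^{-j-1}W_0$.

Write $a,W,\kappa$ for the data at stage $j-1$, and let $v_i\ne0$ on $\mathcal B_j'$. Choose smooth functions $\chi_1,\chi_2\colon\Omega\to[0,1]$ as follows. The function $\chi_1$ equals $1$ near $C_{j-1}$ and is supported in an open set on which $a=G\circ\kappa$. The function $\chi_2$ equals $1$ near $\mathcal B_j$ and is supported in $\operatorname{int}\mathcal B_j'$.

*Step 2: A periodic command with nearly the right mean.* Let $\eta>0$. Every value of $a$ is a finite convex combination of points of $G(\mathcal Q)$. By compactness and a partition of unity, there are points $q^1,\dots,q^n\in\mathcal Q$ and smooth weights $w_l\ge0$ on $\Omega$, with sum $1$, such that

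$$
\Big|a-\sum_lw_lG(q^l)\Big|\le\eta\quad\text{on }\mathcal B_j'.
$$

Split $[0,1]$ into consecutive intervals $I_0(x),\dots,I_n(x)$ of lengths $\chi_1,(1-\chi_1)w_1,\dots,(1-\chi_1)w_n$. Let $\phi\geq 0$ be a smooth $1$-periodic kernel with unit mean, supported close to the integers. Define

$$
Q(x,\tau)\triangleq\kappa(x)\int_{I_0(x)}\phi(\tau-t)\,dt+\sum_{l=1}^nq^l\int_{I_l(x)}\phi(\tau-t)\,dt.
$$

The first term vanishes outside the support of $\chi_1$ and is extended by zero. The map $Q$ is smooth and $1$-periodic in $\tau$. It takes values in the convex set $\mathcal Q$, and it equals $\kappa(x)$ wherever $\chi_1=1$.

For $x\in\mathcal B_j'$, its values lie in a compact subset of $\mathcal Q$ that does not depend on $\phi$. It agrees with the unsmoothed step function except near the endpoints of the intervals. Hence, if the support of $\phi$ is narrow enough,

$$
\bar G(x)\triangleq\int_0^1G(Q(x,\tau))\,d\tau\quad\text{satisfies}\quad|\bar G-a|\le2\eta\ \text{ on }\mathcal B_j'. \tag{20}
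$$

*Step 3: Position as the clock.* Define

$$
Z(x,\tau)\triangleq\frac{\chi_2}{v_i}\nabla_vW^{\rm T}\int_0^\tau\big(G(Q(x,t))-\bar G(x)\big)\,dt
$$

on $\mathcal B_j'$, and extend it by zero. This function is smooth and periodic in $\tau$, so $Z$ and $\partial_xZ$ are bounded. For $\epsilon>0$, put

$$
\kappa_j\triangleq Q(x,p_i/\epsilon),\qquad
a^j\triangleq(1-\chi_2)a+\chi_2G(\kappa_j),\qquad
W_j\triangleq W-\epsilon Z(x,p_i/\epsilon). \tag{21}
$$

Then $a^j$ takes values in $\mathcal A$, and property 2 holds. The derivative of $p_i/\epsilon$ is $v_i/\epsilon$, regardless of the acceleration. Therefore

$$
\begin{aligned}
\mathcal L_{a^j}W_j
&=\mathcal L_aW+\chi_2\nabla_vW^{\rm T}\big(G(\kappa_j)-a\big)-v_i\,\partial_\tau Z-\epsilon\,\partial_xZ\cdot(v,a^j)\\
&=\mathcal L_aW+\chi_2\nabla_vW^{\rm T}(\bar G-a)-\epsilon\,\partial_xZ\cdot(v,a^j).
\end{aligned}
$$

On the compact set $\mathcal B_j'$, which omits the origin, $\mathcal L_aW$ has a negative maximum and $W_0$ has a positive minimum. Moreover, $a^j$ is bounded there uniformly in $\epsilon$. By (20), choosing first $\eta$ and then $\epsilon$ small enough gives properties 1 and 3.

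*Step 4: The limit.* By local finiteness, each point of $\Omega$ has a neighborhood that lies in $C_j$ for large $j$ and meets only finitely many $\mathcal B_j'$. On this neighborhood, $a^j$, $W_j$, and $\kappa_j$ are eventually independent of $j$. Their limits $G\circ\kappa$, $\widetilde W$, and $\kappa$ are therefore smooth and satisfy property 1. Property 3 gives $W_0/2\le\widetilde W\le3W_0/2$, so $\widetilde W$ is a Lyapunov function on $\Omega$. A neighborhood of the origin meets no $\mathcal B_j'$, and there $\kappa=\kappa_0$. ∎

### C. Stability Analysis

**Theorem 2.** *Consider (2) under Assumption 1. Then*

$$
\mathcal K=\Omega\times\mathcal Q\times\mathbb R^\ell.
$$

*For every $\sigma>0$, there exists a smooth static feedback that safely stabilizes all of $\mathcal K$, and all eigenvalues of its closed-loop linearization have real part $-\sigma$. Thus every state that some input can keep safe converges to hover under this one feedback, at every exponential rate less than $\sigma$, without violating any constraint.*

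*Proof.* Along any trajectory that satisfies the constraints, $G(q(t))\in\mathcal A$. Proposition IV.1 therefore gives $\mathcal K\subset\Omega\times\mathcal Q\times\mathbb R^\ell$.

Next, form the law (14) with $\kappa$ and $\widetilde W$ from Proposition IV.3. Near the origin, $G(\kappa)=a_{\rm lin}$, whose closed-loop eigenvalues all equal $-\sigma$. By Proposition III.4, this law safely stabilizes $\Omega\times\mathcal Q\times\mathbb R^\ell$ with the stated eigenvalues. This also proves the reverse inclusion. ∎

**Corollary 1.** *Under Assumption 1, the whole set $\mathcal S\times\mathcal Q\times\mathbb R^\ell$ can be safely stabilized if and only if $\mathcal A=\mathbb R^d$. For the bicopter with (3), this holds if and only if $F^+=\infty$ and $\theta^+-\theta^->\pi$.*

*Proof.* If $\mathcal A=\mathbb R^d$, then a large constant deceleration stops the point mass within an arbitrarily short distance, so $\Omega=\mathcal S$.

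Otherwise, there are a unit vector $e$ and $c>0$ such that $e^{\rm T}a\ge-c$ on $\mathcal A$. Choose $v\in\mathcal V$ with $e^{\rm T}v>0$, and choose $p\in\mathcal P$ with $e^{\rm T}p$ at a distance less than $(e^{\rm T}v)^2/(2c)$ from its supremum over $\mathcal P$. Every solution from this state leaves $\mathcal P$.

Finally, the vectors $Fb(\theta)$ allowed by (3) lie in no half-plane exactly when $F^+=\infty$ and $\theta^+-\theta^->\pi$. ∎

**Remark 3.** The command in (21) may vary rapidly, and the input may be large near the boundary of $\mathcal K$. The input is bounded uniformly over each compact set of initial states. Angles are treated as real variables, as in [1], so the results are consistent with the obstruction to continuous global stabilization on the circle [21].

## V. Safe Control with Unknown Mass and Inertia

Consider (1) with $F$ and $M$ as the inputs, and suppose that $m\in(0,m^+)$ and $J>0$ are unknown. The constraints are $x\in\mathcal S$, $\theta\in I$, and $0<F<F^+$, where $I$ is an open interval containing $0$. There are two cases.

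- **Case (a).** The set $\mathcal S$ is as in Assumption 1, and $m^+g<F^+$. Let $\Omega$ and $\kappa=(\theta_{\rm d},m^+T_{\rm d})$ be the set and the command of Section IV for the mass $m^+$ and $\mathcal Q=I\times(0,F^+)$.
- **Case (b).** The set $\mathcal S$ is a box, $I=\mathbb R$, and $m^+=F^+=\infty$. Let $\Omega=\mathcal S$, let $\theta_{\rm d}$ be the angle in (11), and let $T_{\rm d}\triangleq|\mu|$, with the gains of Theorem 1.

In both cases $T_{\rm d}(0)=g$. Apply Proposition III.4 with $q=\theta$, the command $\theta_{\rm d}$, and

$$
\mathcal F(x,\theta)=\big(v,\ T_{\rm d}(x)b(\theta)-g\hat\jmath\big).
$$

This yields an angular acceleration law $\tau$ and a Lyapunov function $V$ on $\Omega\times I\times\mathbb R$. Neither depends on $m$ or $J$. For $\gamma_m,\gamma_J>0$, consider the adaptive law

$$
F=\hat m\,T_{\rm d},\qquad M=\hat J\tau, \tag{22}
$$

$$
\dot{\hat m}=-\gamma_m\hat m\Big(1-\frac{\hat m}{m^+}\Big)T_{\rm d}\,b(\theta)^{\rm T}\nabla_vV,\qquad
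\dot{\hat J}=-\gamma_J\hat J\,\tau\,\frac{\partial V}{\partial\dot\theta}. \tag{23}
$$

In case (b), the ratio $\hat m/m^+$ is read as zero, and the law is in closed form.

**Theorem 3.** *Consider (1) with (22) and (23), in case (a) or (b). Let $m\in(0,m^+)$ and $J>0$. For every initial condition*

$$
(x,\theta,\dot\theta,\hat m,\hat J)\in\Omega\times I\times\mathbb R\times(0,m^+)\times(0,\infty),
$$

*the solution exists for all $t\geq 0$, is bounded, and satisfies all constraints. Furthermore,*

$$
(p,v,\theta,\dot\theta,M)\to0,\qquad F\to mg,\qquad \hat m\to m.
$$

*In case (a), if $x(0)\notin\overline\Omega$, then, for every $m<m^+$ sufficiently close to $m^+$, no input satisfies the constraints for all time, even if $m$ and $J$ are known.*

*Proof.* Let $\dot V_{\rm n}$ denote the derivative of $V$ under $F=mT_{\rm d}$ and $M=J\tau$. It is negative definite in $(x,\theta,\dot\theta)$. Under (22),

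$$
\dot V=\dot V_{\rm n}+\Big(\frac{\hat m}{m}-1\Big)T_{\rm d}\,b^{\rm T}\nabla_vV+\Big(\frac{\hat J}{J}-1\Big)\tau\frac{\partial V}{\partial\dot\theta}.
$$

Define

$$
V_{\rm a}\triangleq V+\int_m^{\hat m}\frac{w/m-1}{\gamma_mw(1-w/m^+)}\,dw+\int_J^{\hat J}\frac{w/J-1}{\gamma_Jw}\,dw.
$$

The integrals are nonnegative and diverge at both ends of $(0,m^+)$ and $(0,\infty)$, respectively. Thus $V_{\rm a}$ has compact sublevel sets in the stated domain. By (23), $\dot V_{\rm a}=\dot V_{\rm n}\le0$, so each solution remains in one of these sets. In particular, $F>0$, and in case (a), $F<m^+T_{\rm d}<F^+$.

By LaSalle's invariance principle [18, Thm. 4.4], each solution approaches an invariant set on which $(x,\theta,\dot\theta)=0$. On this set, $0=\dot v=(\hat m/m-1)g\hat\jmath$, so $\hat m=m$. Since $\tau$ vanishes at hover and $\hat J$ is bounded, all the limits follow.

For the last assertion, suppose that the constraints can be satisfied from $x(0)$ for a sequence of masses $m_j\uparrow m^+$. Write $\mathcal A(m)$ and $\Omega(m)$ to indicate the mass. Proposition IV.1 gives $x(0)\in\Omega(m_j)$. With $\varrho_j\triangleq m^+/m_j$,

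$$
\mathcal A(m_j)=\varrho_j\mathcal A(m^+)+(\varrho_j-1)g\hat\jmath.
$$

Fix $\alpha\in(0,1)$. Since $0$ is an interior point of $\mathcal A(m^+)$, for large $j$ both $\alpha\varrho_j<1$ and $\alpha(\varrho_j-1)g\hat\jmath\in(1-\alpha\varrho_j)\mathcal A(m^+)$. Convexity then gives $\alpha\mathcal A(m_j)\subset\mathcal A(m^+)$. Also $\alpha\mathcal S\subset\mathcal S$. Scaling an admissible solution by $\alpha$ shows that $\alpha x(0)\in\Omega(m^+)$. Letting $\alpha\to1$ yields $x(0)\in\overline\Omega$. ∎

## VI. Numerical Example

The following values come from the formulas above; no simulation is reported. Use the bounds of [1], namely $|p_1|<7$ m, $|p_2|<5$ m, and $|v_i|<0.5$ m/s, with $g=9.81$ m/s². The gains $k_1=k_2=10$, $\gamma_1=0.35$, and $\gamma_2=0.5$ satisfy (6).

Consider a level bicopter with $F=mg$, $\dot\theta=\dot F=0$, $p=(0,4.99)$, and $v=(0,0.45)$. Since $v_2^2=0.2025>0.1962=2g(5-p_2)$, Remark 1 shows that the law of [1] cannot remain safe and nonsingular. By Theorem 1, the law (14) brings this state safely to hover with positive thrust.

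Next, impose $0<F<2mg$. Then $\mathcal A$ is the open disk of radius $2g$ centered at $-g\hat\jmath$. A state of $\mathcal S$ with $p_1=v_1=0$ and $v_2>0$ lies in $\Omega$ exactly when $v_2^2<6g(5-p_2)$. The state above satisfies this inequality, so Theorem 2 applies to it. If $|\theta|<\pi/2$ is imposed as well, then the condition becomes $v_2^2<2g(5-p_2)$, and no input can keep this state safe.

## VII. Conclusions

This paper removed the zero-thrust singularity from safe stabilization of a bicopter. For box constraints without a tilt limit or a thrust ceiling, a closed-form law was shown to work from every safe state. For bounded convex position and velocity sets with tilt and thrust limits, a smooth static feedback was shown to exist on the entire viability kernel. With no positive thrust floor, an adaptive law retained the worst-case kernel of the bicopter, up to its boundary, when the mass and inertia were unknown. The moment was unconstrained throughout, so individual rotor forces may be negative. Finding large domains under individual rotor limits, and closed-form laws under a thrust ceiling, remain open problems.

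## Appendix

### A. Effect of a Moment Bound

A bicopter with a thrust floor that is rising toward the ceiling may have to tilt in order to shed lift. With a bounded moment, it must commit to one side early, and this choice cannot be made continuously.

**Proposition A.1.** *Consider the bicopter (2) with a box $\mathcal S$, the set (3) with $F^->0$, and the additional constraint $|M|\le\bar M$, where $0<\bar M<\infty$. It is impossible to assign a constraint-satisfying trajectory to every viable initial state so that $\theta(t)$ depends continuously on the initial state for each $t$. In particular, no locally Lipschitz feedback is safe on the entire viability kernel.*

*Proof.* Let $\alpha\triangleq\bar M/J$ and $c\triangleq F^-/m\in(0,g)$. For small $w>0$, put

$$
t_0\triangleq w/g,\qquad t_1\triangleq2w/(g-c),\qquad \vartheta\triangleq\alpha t_0^2.
$$

For $\theta_0\in[-\vartheta,\vartheta]$, define $\Theta(t)\triangleq|\theta_0|+\alpha t^2/2$ and

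$$
Y(t)\triangleq wt+\int_0^t(t-\tau)\big(c\cos\Theta(\tau)-g\big)\,d\tau,\qquad
\Delta(\theta_0)\triangleq\max_{[0,t_1]}Y.
$$

Take $w$ so small that $\Theta<\min\{\pi/2,-\theta^-,\theta^+\}$ on $[0,t_1]$. The function $\Delta$ is continuous and is $O(w^2)$. Since $\dot Y>0$ on $[0,t_0]$, the maximum is attained at some $t_*\ge t_0$. Define

$$
\eta\triangleq\frac{c\,t_0^2}{64}\Big(\cos\frac\vartheta4-\cos\frac{9\vartheta}{32}\Big)>0,
$$

and choose $c'\in(c,(c+g)/2)$ with $(c'-c)t_1^2/2<\eta$. Consider the continuous family of initial states

$$
p=\big(0,\ p_2^+-\Delta(\theta_0)-\eta\big),\qquad v=(0,w),\qquad q=(\theta_0,mc'),\qquad \dot q=0.
$$

*These states are viable.* On $[0,t_1]$, hold $F=mc'$ and apply the full moment so that $|\theta|=\Theta$. The rise is less than $\Delta+\eta$, and $v_2(t_1)<0$. Next, set $M=0$ and raise $F$ smoothly to $m(c+g)/2$ in time $w$. The vehicle continues to descend.

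Then prescribe a smooth continuation $v_2(t)\le0$ that vanishes identically after a further time $O(w)$, with $\dot v_2$ in a compact subinterval of $(c-g,F^+/m-g)$ that does not depend on $w$. Realize it by $F=m(g+\dot v_2)/\cos\theta$. Up to this time, $\theta$ and the displacements are $O(w^2)$, while $\dot\theta$ and the velocities are $O(w)$. Hence all constraints hold for small $w$.

From then on, use $F=mg/\cos\theta$, which holds the altitude. The remaining system $\ddot p_1=-g\tan\theta$, $J\ddot\theta=M$ has a controllable linearization and starts within $O(w)$ of its origin. A stabilizing linear feedback therefore satisfies all constraints for small $w$.

*Every safe trajectory from these states has $\theta(t_0)\ne0$.* The moment bound gives $|\theta|\le\Theta$, so $(F/m)\cos\theta\ge c\cos\theta\ge c\cos\Theta$ on $[0,t_1]$. Suppose that $\theta(t_0)=0$. Since $|\dot\theta|\le\alpha t_0$ on $[0,t_0]$, it follows that $|\theta|\le\vartheta/4$ on $[3t_0/4,t_0]$, whereas $\Theta\ge9\vartheta/32$ there. Consequently,

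$$
p_2(t_*)-p_2(0)\ge\Delta+c\int_{3t_0/4}^{t_0}(t_0-\tau)(\cos\theta-\cos\Theta)\,d\tau\ge\Delta+2\eta,
$$

and the vehicle crosses the ceiling.

Finally, $|\theta(t_0)-\theta_0|\le\vartheta/2$. Thus $\theta(t_0)$ is negative for $\theta_0=-\vartheta$ and positive for $\theta_0=\vartheta$. Continuous dependence on $\theta_0$ would force $\theta(t_0)=0$ for some member of the family, which is impossible. ∎
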